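# What Pure Indicators Cannot Reveal about Nonlinearly Related Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Silva, Scheines, Glymour and Spirtes learn linear measurement models without assuming any functional form among the latents or any family of distributions. They note that no consistent algorithm is known for the causal graph among the latents in this generality. We show that none exists. For a broad class of models, with any finite number of pure indicators, *every* DAG with a single source generates exactly the same observed distribution. Each alternative is faithful, keeps the measurement equations and error distributions, and has a smooth, almost everywhere positive latent density. We also find the tail condition that removes the obstruction. Among faithful models with Lipschitz latent densities and indicator tails $O(e^{-W(x)})$, the Markov equivalence class of a graph on three or more latents can be learned if and only if $\int_1^\infty W(x)x^{-2}dx=\infty$.

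## 1 Introduction

A psychologist who asks whether stress causes depression, or a biologist who asks whether one protein regulates another, copes with noisy instruments by measuring each quantity several times. Two questions then arise: which measurements belong to which unrecorded quantity, and how do those quantities act on one another? Silva et al. (2003) address the first with linear measurement, three pure indicators per latent, second moments and faithfulness. The latents may be related in any way. For the second question, their first footnote records that they know of no consistent algorithm for continuous latents unless the relations are linear, which is the case treated by Silva et al. (2006). Later nonlinear methods add other assumptions, for instance that the latents are functions of the observed variables (Kong et al., 2023), or that conditional scores are affine in the latents (Li et al., 2026).

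One might hope that no further assumption is needed, since repeated measurements often determine the whole latent distribution. They do so when characteristic functions have few zeros (Kotlarski, 1967; Evdokimov and White, 2012). With arbitrary errors, they do so when the latent Laplace transform is everywhere finite and of finite order (Gassiat et al., 2022; Capitao-Miniconi et al., 2024). Gaillac and Gautier (2021) go beyond analytic characteristic functions. In the other direction, it is classical that errors whose characteristic functions vanish on intervals hide some features of a density (Devroye, 1989). That does not show that they hide the graph. For this, one must make a distribution satisfy the conditional independences of another DAG, and no others, without changing any observable probability.

We show that this can be done for all single-source DAGs at once (Theorem 1). We borrow from Shah and Peters (2020) the idea of storing information in the fine digits of a variable. In their work, and in that of Boeken et al. (2026) and Sutherland (2026), the variables are observed, and conditional independence is identified but hard to test. Here the observed distributions are equal. We then use a classical theorem of Beurling to show that the tails in our examples cannot be made lighter (Theorems 2 and 3). Tails of order $e^{-x/\log x}$ suffice for learning the graph, and tails of order $e^{-x/\log^2x}$ do not.

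## 2 The Set-Up

We grant the learner the best possible outcome of measurement model search: the number of latents and the clusters are known, and every indicator is pure. The main text gives the constructions and results. Proofs are in the Appendix.

### 2.1 Definitions

We write $|x|$ for the maximum norm and $\hat\mu(t)=\int e^{it\cdot x}d\mu(x)$.

**Definition 1 (Pure model)** *A pure model with latent graph $G$ consists of a vector $\mathbf L=(L_1,\dots,L_k)$ that is Markov to the DAG $G$, and indicators*
$$X_{ij}=\alpha_{ij}+\lambda_{ij}L_i+e_{ij},\qquad 1\le j\le m_i,\quad m_i\ge3,\quad\lambda_{ij}\ne0 .$$
*The errors are centered, mutually independent and independent of $\mathbf L$. The model is faithful if every conditional independence in $(\mathbf L,\mathbf X)$ is a d-separation in the graph $G^+$ obtained by adding the edges $L_i\to X_{ij}$.*

**Definition 2 (Rooted DAG)** *A DAG is rooted if exactly one of its nodes has no parents.*

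Chains in any order, outward trees and complete DAGs are all rooted.

For a nondecreasing $W\ge0$ on $[0,\infty)$, put
$$J(W)=\int_1^\infty\frac{W(x)}{x^2}\,dx .$$

**Definition 3 (Band-limited, flat, thin)** *A random variable is band-limited if its characteristic function has compact support. A density $p$ on $\mathbb R^k$ is flat if $p(x+y)\le e^{W(|y|)}p(x)$ for all $x,y$ and some $W$ with $J(W)<\infty$. A random variable $V$ is thin if $J(W)=\infty$ for $W(x)=-\log P(V>x)$ or for $W(x)=-\log P(V<-x)$, where $-\log0=\infty$.*

Any error becomes band-limited when an arbitrarily small independent band-limited term is added to it. Equations $L_i=f_i(\text{parents})+\epsilon_i$ with Lipschitz $f_i$ and Student $t$ disturbances give a flat density, with $W$ logarithmic. This includes linear equations. Gaussian, exponential and nonnegative variables are thin, and thinness is preserved by affine maps.

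### 2.2 Assumptions

All variables have second moments, and each latent has positive variance. We assume nothing else unless it is stated. The examples in Theorems 1 and 3 have continuous indicators and are faithful to the whole of $G^+$, not merely to the graph among the latents.

## 3 Equivalence classes

The *structural equivalence class* of a distribution $P$ of $\mathbf X$ is the set of latent graphs of faithful pure models that generate $P$. Call $P$ *fully dependent* if no two indicators are independent given any set of other indicators, including the empty set. A faithful model with a rooted graph generates such a $P$, because any two indicators are joined by a collider-free path through latents. Conversely, only a rooted graph can generate such a $P$, because indicators of different sources are independent. So the class consists at most of the rooted DAGs. We will show that it can contain them all.

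After rescaling and translating the indicators, we may take $X_{ij}=L_i+e_{ij}$. Let $\Psi$ and $\varphi_{ij}$ be the characteristic functions of $\mathbf L$ and $e_{ij}$. That of $\mathbf X$ is
$$\Psi\Big(\sum_jt_{1j},\dots,\sum_jt_{kj}\Big)\prod_{i,j}\varphi_{ij}(t_{ij}).\tag{1}$$
Suppose that $\varphi_{ij}$ vanishes outside $[-B_{ij},B_{ij}]$, and put $T=\max_i\sum_jB_{ij}$. Then the law of $\mathbf X$ depends on $\Psi$ only through the cube $|t|\le T$.

A small example shows what can be hidden. Let $b$ be a positive Schwartz density with $\hat b$ supported in $[-B,B]$, and let $\omega>T+B$. Choose any latent $L_r$, give it the density $b(x-\sin\omega x)$, and set
$$L_j=\sin(\omega L_r)+\xi_j\qquad(j\ne r),$$
with independent disturbances $\xi_j$ of density $b$.

To compute $\Psi$, put $\tau=\sum_{j\ne r}t_j$ and expand $b(x-\sin\theta)e^{i\tau\sin\theta}$ in a Fourier series in $\theta$. Substitute $\theta=\omega x$ and integrate against $e^{it_rx}$. The $n$th term has the factor $\hat b(t_r+n\omega)$, so on the cube only $n=0$ survives:
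$$\Psi(t)=\prod_j\hat b(t_j)\cdot\frac1{2\pi}\int_0^{2\pi}e^{i(t_1+\dots+t_k)\sin\theta}\,d\theta\qquad(|t|\le T).$$
The case $t=0$ confirms that $b(x-\sin\omega x)$ is a density. The right side does not depend on $r$, so any one of the latents may be the common cause of the others. This happens although the equations are analytic with additive noise, a form that typically identifies causal direction among observed variables (Hoyer et al., 2009).

## 4 A construction of indistinguishable models

### 4.1 Positions and tags

Fix band-limited errors, and with them $T$. Let $b$ be a positive even Schwartz density with $\hat b$ supported in $[-B,B]$. Fix $0<\delta<2\pi/B$ and $\omega>T+B$. For a probability mass function $q$ on $\mathbb Z^k$, let $P_q$ be the law of $\mathbf X$ when
$$\mathbf L=\delta\mathbf S+\boldsymbol\xi,$$
where $\mathbf S\sim q$, and the $\xi_i$ are independent of $\mathbf S$ and of each other with density $b$.

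For an open arc $I$ of $\mathbb R/2\pi\mathbb Z$, let $c_I\ge0$ be a smooth periodic function with mean one that is positive exactly on $I$. We take all the $c_I$ to be rescaled copies of one bump function. For $n\in\mathbb Z$, put
$$\ell_{n,I}(x)=b(x-\delta n)\,c_I(\omega x).$$
Expanding $c_I$ in a Fourier series gives
$$\hat\ell_{n,I}(t)=e^{i\delta nt}\,\hat b(t)\qquad(|t|<\omega-B).\tag{2}$$

Thus $\ell_{n,I}$ is a density, and the indicators of a latent with this density respond only to its *position* $n$. A child latent can read more. If disjoint arcs are assigned to countably many *tags*, then $\omega L_i\bmod2\pi$ reveals the tag of $L_i$. Given a rooted DAG $H$, the construction is in outline:

1. draw a binary vector $\mathbf Z$ from a Bayes net on $H$;
2. at the source, draw a *mode*, which is either a point of $\mathbb Z^k$ or the symbol $*$;
3. copy the mode down a spanning tree of $H$, with rare copying failures, so that node $i$ holds a mode $M_i$;
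4. give $L_i$ the tag $(M_i,Z_i)$, and as position the $i$th coordinate of $M_i$, or $Z_i$ if $M_i=*$.

The modes let the positions have any joint law, however sparse $H$ is. The vector $\mathbf Z$ and the symbol $*$ supply the dependences that faithfulness demands. The copying failures make the density positive almost everywhere.

**Proposition 1** *Let $q$ be strictly positive with finite second moments, and let $P_q$ be fully dependent. For every rooted DAG $H$, some faithful pure model with latent graph $H$ and the given errors generates $P_q$. Its latent density is $C^\infty$ and positive almost everywhere. If $q$ decays faster than every power, all derivatives of the density are bounded.*

### 4.2 Flat densities

The form $\delta\mathbf S+\boldsymbol\xi$ is less special than it looks. When $\boldsymbol\xi$ is small, dividing by its characteristic function on the cube changes a flat density by at most a small fraction of its value at each point. The result is therefore still positive, and Poisson summation transfers it to a lattice. This gives our main result.

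**Theorem 1** *Let a pure model have a flat latent density, band-limited errors and a fully dependent observed distribution $P$. Then the structural equivalence class of $P$ is exactly the set of rooted DAGs. Each is realized with the original measurement equations and error distributions, and with a $C^\infty$, almost everywhere positive latent density.*

The theorem applies, for instance, to any faithful linear model on a rooted graph with Student $t$ disturbances and band-limited errors. For $k\ge3$, the population distribution then determines no adjacency, no nonadjacency and no orientation among the latents.

## 5 The threshold

### 5.1 Identification

Whatever the errors are, the indicators determine $\Psi$ near the origin. A thin latent lets us continue $\Psi$ in the corresponding coordinate. A thin error has a characteristic function with no interval of zeros, so it can be divided out of (1). One thin tail per cluster is enough.

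**Theorem 2** *Suppose that, for each $i$, either $L_i$ or one of its errors is thin. Then every pure model with the same clusters and observed distribution has the same latent distribution, up to an affine change of each coordinate. No tail condition is placed on the competing model.*

### 5.2 An algorithm for the latent graph

Normalize models so that $\lambda_{i1}=1$ and $E\mathbf L=0$. Let $\mathcal K(H,n)$ be the set of observed distributions of normalized pure models, faithful or not, such that:

- the latent graph is $H$ and the latent density is $n$-Lipschitz;
- all $|\alpha_{ij}|$, $|\lambda_{ij}|$, $|\lambda_{ij}|^{-1}$, and all latent and error variances, are at most $n$.

Let $P_N$ be the empirical distribution of $N$ independent observations, and let $d$ be the supremum distance between distribution functions. The procedure combines the enumeration idea of Dembo and Peres (1994) with the sparsest graph criterion (Raskutti and Uhler, 2018):

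1. list the pairs $(n,H)$ with $n\le N$ by increasing $n$, and for each $n$ by increasing number of edges, with a fixed rule for ties;
2. return $H$ from the first pair with $d(P_N,\mathcal K(H,n))\le N^{-1/4}$, or any DAG if there is no such pair.

We claim no efficiency for this procedure. Its purpose is to show that the construction of Section 4 is tight.

**Theorem 3** *Fix $k\ge3$, cluster sizes $m_i\ge3$, and a nondecreasing $W:[0,\infty)\to[0,\infty)$. Let $\mathcal M(W)$ be the class of faithful pure models with a Lipschitz latent density and with $P(|X_{ij}|>x)=O(e^{-W(x)})$ for all $i,j$.*

*(a) If $J(W)=\infty$, then for every model in $\mathcal M(W)$, with probability 1, the procedure returns a DAG Markov equivalent to the true one for all large $N$.*

*(b) If $J(W)<\infty$, there is one observed distribution that is generated within $\mathcal M(W)$ by every rooted DAG. The errors may be arbitrarily small relative to the latents, and the latent covariance matrix may be chosen outside any given Lebesgue null set.*

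By the last clause, the example need have no vanishing tetrad differences beyond those forced by the clusters.

**Corollary 1** *Under the assumptions of Silva et al. (2003), no algorithm is pointwise consistent for the Markov equivalence class of the latent graph. This remains true with any fixed number of pure indicators per latent, all moments finite, and smooth latent densities.*

## 6 Future Work

Our negative results use band-limited errors, and Theorem 2 shows that some restriction on the errors is unavoidable in them. Three questions remain. First, we have not described the equivalence class when the true graph has several sources. Second, Section 3 shows that additive noise among the latents does not restore identification, but we do not know which graphs it leaves indistinguishable. Finally, on the learnable side of the threshold, a practical algorithm is still needed.

## Appendix: Proofs

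We use three published results.

**(F1)** (Meek, 1995.) For a DAG on binary variables, Lebesgue almost every choice of conditional probabilities gives a faithful distribution.

**(F2)** (Lauritzen, 2024.) Conditional independence is preserved under limits in total variation. Hence any finite list of conditional dependences survives all sufficiently small perturbations in total variation.

**(F3)** (Beurling's form of Levinson's theorem; Koosis, 1988, Ch. VII.A.) Let $\mu$ be a finite complex measure on $\mathbb R$ with $\int_1^\infty x^{-2}\log|\mu|((x,\infty))\,dx=-\infty$. If $\hat\mu$ vanishes on an interval, then $\mu=0$. By reflection, the left tail may be used instead.

### A.1 A faithful binary model

We work in the setting of Section 4.1. Band-limited error densities are bounded and analytic, and hence positive almost everywhere.

Fix a conditioning set $C$ and a cluster $i$. Let $x$ list the values of the indicators of $L_i$ that lie in $C$. Let $f_x(l)$ be the product of their error densities at the points $x_j-l$, with $f_x=1$ if there are none. Put
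$$w_i(n,x)=\int\ell_{n,I}(l)f_x(l)\,dl,\qquad \mu_i(n,x)=\frac{\int l\,\ell_{n,I}(l)f_x(l)\,dl}{w_i(n,x)} .$$
These are the likelihood of $x$ and the posterior mean of $L_i$ when $L_i\sim\ell_{n,I}$. Note that $w_i>0$.

The Fourier transforms in $x$ of $w_i$ and $w_i\mu_i$ are
$$\hat\ell_{n,I}\Big(\sum t_j\Big)\prod\varphi_{ij}(t_j)\qquad\text{and}\qquad -i\,\hat\ell_{n,I}'\Big(\sum t_j\Big)\prod\varphi_{ij}(t_j).$$
Both have compact support, so $w_i$ and $\mu_i$ are real analytic in $x$. By (2), they do not depend on $I$ and may be computed with $b(l-\delta n)$ in place of $\ell_{n,I}(l)$.

**Lemma 1** *$\Delta_i(x)=\mu_i(1,x)-\mu_i(0,x)$ is nonzero for almost every $x$.*

*Proof.* If $x$ is empty, then $\Delta_i=\delta$. Otherwise, suppose that the claim fails. By analyticity, $\Delta_i\equiv0$. A change of variable gives $\mu_i(n+1,x)=\mu_i(n,x-\delta\mathbf 1)+\delta$, and so
$$\mu_i(n+1,x)-\mu_i(n,x)=\Delta_i(x-n\delta\mathbf 1)=0.$$
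Fix $x$, and let $a$ be the common value of the $\mu_i(n,x)$. Then
$$\int(l-a)\,b(l-\delta n)f_x(l)\,dl=0\qquad\text{for all }n\in\mathbb Z.\tag{3}$$
Since $b$ is even and $2\pi/\delta>B$, Poisson summation gives $\delta\sum_nb(l-\delta n)=1$ and $\sum_n(l-\delta n)b(l-\delta n)=0$. Multiplying (3) by $\delta(\delta n-a)$ and summing over $n$ therefore yields $\int(l-a)^2f_x(l)\,dl=0$, which is impossible. The interchange of sum and integral is valid because $\sum_n|\delta n-a|\,b(l-\delta n)=O(1+|l|)$ and $\int(1+l^2)f_x(l)\,dl<\infty$. ∎

**Lemma 2** *Let $H$ be a DAG and $I_0,I_1$ disjoint arcs. There is a strictly positive law for $\mathbf Z\in\{0,1\}^k$, Markov to $H$, with the following property. If the $L_i$ are independent given $\mathbf Z$, with densities $\ell_{Z_i,I_{Z_i}}$, then the model is faithful to $H^+$.*

*Proof.* Let $\theta$ be the vector of conditional probabilities of $\mathbf Z$. It suffices to fix single variables $u,v$ that are d-connected given $C$, and to show that they are dependent given $C$ for almost every $\theta$.

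Let $u$ be $L_i$ or one of its indicators, and let $v$ be $L_j$ or one of its indicators. By d-connection, $L_i,L_j\notin C$. Independence of the errors gives
$$\operatorname{Cov}(u,v\mid C)=\operatorname{Cov}(L_i,L_j\mid C).$$
If $i=j$, this is positive, since $(L_i,C)$ has a joint density. If $i\ne j$, the clusters are independent given $\mathbf Z$ and $C$, so it equals
$$\Delta_i\,\Delta_j\operatorname{Cov}(Z_i,Z_j\mid C).$$
By Lemma 1, only the last factor needs attention.

Let $K$ be the set of $h$ such that $C$ contains an indicator of $L_h$ but not $L_h$ itself. Conditioning on $C$ fixes the values $z$ of those $Z_h$ with $L_h\in C$. It also reweights the law of $\mathbf Z$ by $\prod_{h\in K}r_h^{Z_h}$, where $r_h=w_h(1,\cdot)/w_h(0,\cdot)$. Thus $\operatorname{Cov}(Z_i,Z_j\mid C)$ is a positive multiple of the determinant of the unnormalized $2\times2$ table of $(Z_i,Z_j)$. This determinant is a polynomial $D_z(\theta,r)$.

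Now attach a binary leaf to each $h\in K$ in $H$. Conditioning on the leaves produces the same kind of reweighting, with $r_h$ the likelihood ratio of the leaf. The path that d-connects $u$ and $v$ also d-connects $Z_i$ and $Z_j$ given the leaves and $\{Z_h:L_h\in C\}$. By (F1), some $D_z$ is not the zero polynomial. For almost every $\theta$, it remains a nonzero polynomial in $r$.

Each $r_h$ is analytic, and it is nonconstant because $w_h(0,\cdot)$ and $w_h(1,\cdot)$ are densities with different means. Different $r_h$ depend on different coordinates, so the range of $r$ contains an open box. Hence $D_z(\theta,r)$ is a nonzero analytic function of the indicator values, and is nonzero almost everywhere. The values $z$ have positive probability, so $u$ and $v$ are dependent given $C$. ∎

### A.2 Proof of Proposition 1

Give a mode $t\in\mathbb Z^k$ the size $\|t\|=\max(|t|,1)$, and put $\|*\|=1$. Assign to the tags $(t,z)$ disjoint open arcs with lengths proportional to $\|t\|^{-k-1}$, covering the circle up to a null set. Take $\mathbf Z$ from Lemma 2, applied to the arcs of $(*,0)$ and $(*,1)$. The modes will be independent of $\mathbf Z$.

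Let $A_i=(M_i,Z_i)$, and let $S'_i$ be the position prescribed in Section 4.1. Given the tags, draw the $L_i$ independently with densities $\ell_{S'_i,I_{A_i}}$. By (1) and (2), $\mathbf X\sim P_q$ whenever $\mathbf S'\sim q$.

*Step 1: exact copying.* Choose $\eta>0$ with $\eta P(\mathbf Z=s)\le q(s)/2$ for all $s$. Let all nodes share one mode $M$. It equals $*$ with probability $\eta$, and equals $s$ with probability
$$\nu_0(s)=q(s)-\eta P(\mathbf Z=s).$$
Then $\mathbf S'\sim q$. Let $u,v$ be d-connected given $C$ in $H^+$. We check that they are dependent given $C$.

- If $C$ contains a latent, then $C$ determines $M$. On the event $M=*$ the model is that of Lemma 2, so $u$ and $v$ are dependent.
- If $u$, $v$ and all members of $C$ are indicators, then $u$ and $v$ are dependent because $P_q$ is fully dependent.
- Otherwise $C$ contains only indicators, and we may take $u$ to be a latent. Since $u$ determines $M$, independence would give $E[v\mid M,C]=E[v\mid C]$. Let $v$ belong to cluster $j$. The left side is $\mu_j(0,x)$ for $M=(0,\dots,0)$ and $\mu_j(1,x)$ for $M=(1,\dots,1)$. Both modes have positive probability given $C$, so this contradicts Lemma 1.

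*Step 2: copying with failures.* Let each node other than the source select one of its parents. As $H$ is rooted, this defines a spanning tree. Put
$$\rho(t)=\kappa\,e^{-\|t\|}\min\{q(s):|s|\le\|t\|\},\qquad \kappa^{-1}=\sum_te^{-\|t\|}.$$
Then $\sum_t\rho(t)\le1$, and $\sum_{\|t\|\ge|s|}\rho(t)\le q(s)$ for every $s$. Let $0<\varepsilon<1$. A node whose tree parent has mode $t$ takes the mode $t'\ne t$ with probability $\varepsilon\rho(t)\rho(t')$, and otherwise takes $t$.

Given that the source has mode $t$, let $R(t,s)$ be the probability that some copy fails and $\mathbf S'=s$. On this event, some node has a mode of size at least $|s|$. Since the tree is connected, that same mode occurs at one end of a failed edge. For a given edge, the probability of a failure with such a mode at one end is at most $2\varepsilon q(s)$. Therefore
$$R(t,s)\le2k\varepsilon\,q(s),\qquad F(t):=\sum_sR(t,s)\le2k\varepsilon .$$

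Let the source have mode $*$ with probability $\eta$, and mode $s$ with probability $\nu(s)$. The requirement $\mathbf S'\sim q$ reads
$$(1-F(s))\nu(s)+\sum_{t\in\mathbb Z^k}\nu(t)R(t,s)=q(s)-\eta(1-F(*))P(\mathbf Z=s)-\eta R(*,s).$$
Work in the Banach space with norm $\sup_s|\nu(s)|/q(s)$. The operator on the left is within $4k\varepsilon$ of the identity, and the right side is within $O(\varepsilon)$ of $\nu_0$. For small $\varepsilon$ there is thus a solution within $O(\varepsilon)$ of $\nu_0$. It is positive because $\nu_0\ge q/2$. Summing the equation over $s$ gives $\sum\nu=1-\eta$, as required.

Every vector of tags now has positive probability. At a point $l$ whose coordinates carry the tags $A$, the latent density is
$$\prod_iP(A_i\mid A_{\mathrm{pa}(i)})\,\ell_{S'_i,I_{A_i}}(l_i).$$
Since $l_i$ determines $A_i$ and $S'_i$, this density factorizes according to $H$. It is positive almost everywhere. Second moments are finite because its characteristic function agrees near zero with that of $\delta\mathbf S+\boldsymbol\xi$. As $\varepsilon\to0$, the law of $(\mathbf L,\mathbf X)$ tends in total variation to that of Step 1. By (F2), the model is faithful for small $\varepsilon$.

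*Step 3: smoothness.* The density is a sum of smooth terms, one for each vector of tags. The number of vectors whose largest mode has size $n$ is polynomially bounded in $n$. So is each fixed derivative of their bump functions.

If a copy has failed, the weight of the vector is $O(e^{-n})$, because its largest mode occurs at a failed edge. If no copy has failed and the mode is $s\in\mathbb Z^k$, the weight is $O(q(s))$ and the term contains the factor $\prod_ib(l_i-\delta s_i)$. On compact sets, this factor and its derivatives decay faster than every power of $n$.

The series therefore converges locally uniformly with all its derivatives. If $q$ decays faster than every power, the weights alone give uniform convergence on $\mathbb R^k$, so the derivatives are bounded. ∎

### A.3 Proof of Theorem 1

Given $W$ with $J(W)<\infty$, put $W_n(x)=nW(nx)+n\log(1+x)$. Call $f$ *rapid* if $|f(x)|e^{W_n(|x|)}$ is bounded for every $n$. Dilations, convolutions and tensor products of rapid functions are rapid. The next lemma uses Ingham's (1934) product.

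**Lemma 3** *There is a positive, even, rapid Schwartz density $b_1$ with $\hat b_1$ supported in $[-1,1]$.*

*Proof.* Each $J(W_n)$ is finite. Choose $1\le x_n\uparrow\infty$ with $\int_{x_n}^\infty W_n(x)x^{-2}dx\le2^{-n}$, and let $V=\sum_nW_n\mathbf 1_{[x_n,\infty)}$. Then $V$ is nondecreasing, has $J(V)<\infty$, and eventually dominates each $W_n$.

Put $y_j=\inf\{x\ge1:V(x)\ge j\}$ for $j\ge1$. Then
$$\sum_j\frac1{y_j}=\int_1^\infty\frac{\#\{j:y_j<x\}}{x^2}\,dx\le J(V).$$
Hence
$$g(x)=\prod_j\frac{\sin(3x/y_j)}{3x/y_j}$$
is the characteristic function of a bounded sum of independent uniform variables. For $|x|\ge1$, at least $V(|x|)-1$ factors have modulus at most $1/3$, so $g$ is rapid. It is also real, even and entire, and $\hat g$ has compact support.

Take $b_1$ to be a normalized dilation of $g^2*g^2$. It is positive because the zeros of $g$ are isolated. It is Schwartz because $\hat b_1\in C_c^\infty$. ∎

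Now let $p$ be flat with respect to $W$, and let $T$ be determined by the errors. For $0<h\le1$, put
$$\beta_h(x)=\prod_ih^{-1}b_1(x_i/h),\qquad v(x)=a\prod_ib_1(x_i)\frac{\sin((T+1)x_i)}{x_i}.$$
The function $v$ is rapid. In each coordinate, its transform is a multiple of $\hat b_1*\mathbf 1_{[-T-1,T+1]}$, which equals $2\pi b_1(0)$ on $[-T,T]$. Choose $a$ so that $\hat v=1$ on the cube $|t|\le T$.

Let $u_h=v-v*\beta_h*\beta_h$. As $h\to0$, $u_h\to0$ pointwise. Moreover,
$$|u_h(x)|\le2\sup_{|y|\ge|x|/2}|v(y)|+\|v\|_\infty\int_{|y|\ge|x|/2}\beta_1*\beta_1 ,$$
and the right side is rapid. By dominated convergence, we can fix $h$ with
$$\int|u_h(y)|e^{W(|y|)}dy\le\tfrac13 .$$
Flatness now shows that $|f|\le p$ implies $|f*u_h|\le p/3$. Consequently
$$p_1=p+\sum_{n\ge1}p*u_h^{*n}$$
satisfies $p/2\le p_1\le3p/2$. On the cube, $\hat p_1=\hat p/(1-\hat u_h)=\hat p/\hat\beta_h^{\,2}$.

Take $b(x)=h^{-1}b_1(x/h)$, $B=1/h$, and $\delta<2\pi/(T+B)$. For $|t|\le T$, Poisson summation gives
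$$\delta^k\sum_{s\in\mathbb Z^k}\beta_h(\delta s-y)e^{i\delta t\cdot s}=e^{it\cdot y}\hat\beta_h(t).$$
Define $q(s)=\delta^k(p_1*\beta_h)(\delta s)>0$. Integrating the last identity against $p_1(y)\,dy$ yields
$$\hat\beta_h(t)\sum_sq(s)e^{i\delta t\cdot s}=\hat p(t)\qquad(|t|\le T).$$
At $t=0$ this says that $q$ sums to one. The left side is therefore the characteristic function of $\delta\mathbf S+\boldsymbol\xi$. Since it agrees with $\hat p$ near zero, $q$ has second moments, and by (1) we have $P_q=P$. Proposition 1 realizes every rooted DAG, and Section 3 excludes all others. ∎

### A.4 Proof of Theorem 2

The next lemma is a standard argument from Krein's theory of extensions of positive definite functions.

**Lemma 4** *If $\mu$ is the law of a thin variable, and $\nu$ is a probability measure with $\hat\nu=\hat\mu$ near zero, then $\nu=\mu$.*

*Proof.* Let the transforms agree on $(-4a,4a)$. Suppose that $g\in L^2(\mu)$ is orthogonal to $e^{itx}$ for all $|t|<a$. By Cauchy–Schwarz, each tail of $|g|\,d\mu$ is at most $\|g\|_2$ times the square root of the same tail of $\mu$. So (F3) gives $g=0$, and these exponentials span a dense subspace.

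The map $e^{itx}\mapsto e^{itx}$, for $|t|<2a$, preserves inner products. It thus extends to an isometry $L^2(\mu)\to L^2(\nu)$. For $|s|<a$, this isometry commutes with multiplication by $e^{isx}$ on the dense subspace, and hence everywhere. By iteration it does so for all real $s$. Therefore $\langle e^{isx},1\rangle_\mu=\langle e^{isx},1\rangle_\nu$ for all $s$. ∎

Center all variables and normalize both models by $\lambda_{i1}=1$. For $l\notin\{1,j\}$,
$$\lambda_{ij}=\operatorname{Cov}(X_{ij},X_{il})/\operatorname{Cov}(X_{i1},X_{il}).$$
So the loadings agree, and we may divide them out.

Let $\psi_i$ be the characteristic function of $L_i$. That of $(X_{i1},X_{i2})$ is $\chi(s,t)=\psi_i(s+t)\varphi_{i1}(s)\varphi_{i2}(t)$. As in Kotlarski (1967),
$$\frac{\partial_s\chi(0,t)}{\chi(0,t)}=\frac{\psi_i'(t)}{\psi_i(t)}$$
for small $t$. Hence each $\psi_i$, and then each $\varphi_{ij}$, is the same near zero in both models. By Lemma 4, every thin latent or error of the first model has the same law in the second.

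Choose one indicator per cluster, taking one with a thin error where possible. Let $K$ be the set of clusters where this is impossible. By (F3), the characteristic function of a thin error is nonzero on a dense set. Dividing in (1) and using continuity, we find that the two latent characteristic functions $\Psi$ and $\tilde\Psi$ agree whenever the coordinates $t_i$ with $i\in K$ are small.

For $i\in K$, the latent $L_i$ is thin. With the other coordinates fixed, $t_i\mapsto\Psi(t)-\tilde\Psi(t)$ is the transform of a complex measure dominated by twice the law of $L_i$. So (F3) removes the restriction on $t_i$. Doing this for one $i\in K$ at a time gives $\Psi=\tilde\Psi$. ∎

### A.5 Proof of Theorem 3

*(a)* In the normalized model,
$$P(X_{i1}-\alpha_{i1}>x)\ge P(L_i>x)\,P(e_{i1}\ge0),$$
and the last factor is positive. So every latent is thin, and Theorem 2 applies.

Each $\mathcal K(H,n)$ is weakly closed. Indeed, from any sequence of its models we can extract a subsequence along which the coefficients, latent laws and error laws converge. The variance bounds persist, and they preserve the zero means by uniform integrability. The $n$-Lipschitz densities are uniformly bounded, so by Arzelà–Ascoli and tightness a further subsequence converges in $L^1$ to an $n$-Lipschitz density. By (F2), the limit is Markov to $H$.

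It follows that $d(P,\mathcal K(H,n))>0$ whenever $P\notin\mathcal K(H,n)$. Also $d(P_N,P)=o(N^{-1/4})$ almost surely, by the Vapnik–Chervonenkis inequality and Borel–Cantelli. The procedure therefore settles on the first pair $(n,H)$ with $P\in\mathcal K(H,n)$. Such a pair exists, since the true model meets the bounds for large $n$.

All normalized models that generate $P$ have the same latent law, coefficients and error variances. Hence $P\in\mathcal K(H,n)$ exactly when the true model meets the bounds indexed by $n$ and its latent law is Markov to $H$. The selected $H$ thus has the fewest edges among the DAGs to which that law is Markov.

By faithfulness, every d-separation of $H$ holds in the true graph $G$. So the skeleton of $H$ contains that of $G$, and by minimality they are equal. For an unshielded triple, take a set that separates its ends in $H$. It separates them in $G$ too, and in either graph the middle node is a collider exactly when the set omits it. The two graphs have the same skeleton and unshielded colliders, so they are Markov equivalent.

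*(b)* Take $b=b_1$ from Lemma 3, with $B=\delta=1$. Give the errors any dilation of $b_1$ as their density. Their variances can be arbitrarily small, while the latent variances will be at least that of $b_1$.

Apply Lemma 2 to a complete DAG, and let $q_0$ be the law of $\mathbf Z$. By (1) and (2), that model generates $P_{q_0}$, which is therefore fully dependent. Mix $q_0$ with a small amount of the law proportional to $e^{-|s|}$, obtaining a strictly positive $q$. By (F2), $P_q$ is still fully dependent, and it remains so under small changes of $q$ on $\{-1,0,1\}^k$. The monomials of degree at most two are linearly independent on that set. These changes thus move the latent covariance matrix through an open set, so we can avoid any null set.

For every rooted DAG, Proposition 1 gives a faithful model with a Lipschitz latent density that generates $P_q$. Under $P_q$, the indicator $X_{ij}$ is distributed as $S_i+\xi_i+e_{ij}$. The last two terms have rapid densities. The first has exponential tails, and $W(x)=o(x)$ because $W(x)/x\le\int_x^\infty W(y)y^{-2}dy$. Each term therefore exceeds $x/3$ in absolute value with probability $O(e^{-W(x)})$. All these models belong to $\mathcal M(W)$. ∎

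Corollary 1 follows from part (b) with $W(x)=\sqrt x$, since a chain and a complete DAG on three or more nodes are rooted and are not Markov equivalent.
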